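# Trading Rounds for Communication in Byzantine-Resilient Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient coding against $s$ malicious workers when the main node may question the workers and compute a few partial gradients itself. Hofmeister, Maßny, Yaakobi and Bitar showed that replication $s+u$ and $\lfloor s/u\rfloor$ local computations suffice. For $p$ samples, their scheme and its successors take on the order of $(s+1-u)\log p$ rounds. We give a deterministic scheme with the same replication and local computations that takes $O(\log p)$ rounds, regardless of $s$. Its communication overhead is $O(\lfloor s/u\rfloor\log p+s(s+1-u))$ symbols. We also determine the tradeoff between rounds, communication and computation. For a fixed number of workers and a fixed alphabet, the least overhead with $r$ rounds and $c$ local computations is $\Theta(r(p/c)^{1/r})$ for $r$ up to about $\log(p/c)$, with arbitrary encoders during the interaction. Among schemes built from linear responses and votes, our scheme is order-optimal in both rounds and communication on large datasets, with constants independent of $s$ and $u$.

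## I. Introduction

In distributed gradient descent, a main node asks workers to evaluate gradients on parts of a dataset and then adds up the results. Gradient codes [1] make this robust by giving each sample to several workers. If $s$ workers may lie and the main node decodes from one message per worker, each sample must be replicated $2s+1$ times, which DRACO [2] achieves.

Hofmeister et al. [3] lowered the replication to $s+u$, for any $u\ge1$, through interaction and local computations. Their scheme uses fractional repetition, with $P$ samples per group of workers. Put
$$k=\lfloor s/u\rfloor,\qquad t=s+1-u .$$
Their main theorem gives a scheme with $k$ local computations, which is optimal, and up to $t\lceil\log_2P\rceil$ rounds. The journal version [4] refines the communication cost. Jain et al. [5] treat every regular assignment, and Rajesh et al. [6] study the recovery of all individual results. Most recently, Wüllner et al. [7] attain $k$ local computations for every regular assignment, and they leave lower bounds on the number of rounds open.

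The schemes in [3]–[5] and [7] run up to $t$ binary searches one after another. Each step of each search costs a network round trip. In this work, we remove the factor $t$.

| Scheme | Assignment | Rounds | Overhead (symbols) | Local comp. |
|---|---|---|---|---|
| [3], [4] | fractional repetition | $O(t\log P)$ | $O(t\log P+st)$ | $k$ |
| **Theorem 3** | fractional repetition | $O(\log P)$ | $O(k\log P+st)$ | $k$ |
| [5] | regular | $t\lceil\log p\rceil$ | $O(tn\log p)$ | $t$ |
| [7] | regular | $t\lceil\log p\rceil$ | $tn\lceil\log p\rceil$ | $k$ |
| **Theorem 4** | regular | $\lceil\log p\rceil$ | $sn\lceil\log p\rceil$ | $k$ |

Here $n$ is the number of workers and $k\le t$. A round is one exchange of requests and responses, whereas [5] and [7] use the word for a whole search. Theorems 1 and 2 give lower bounds that depend on the number of rounds.

Several ingredients come from other areas. Bisection between competing servers goes back to refereed delegation [8]. Bracket tournaments [9] and concurrent disputes [10] are used in fraud proofs, which rely on cryptographic commitments. Our growing tournament groups follow Valiant's parallel maximum finding [11], and our checkpoints follow the idea of player elimination [12]. Chakrabarti and Stoeckl [13] prove round lower bounds for finding a nonzero entry of a vector by linear queries, and they connect that problem to formula lower bounds [14]–[16]. Our converses follow these two routes, and must also handle local computations, votes and many workers.

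## II. Problem Setting

We write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$. The logarithm $\log$ is binary.

The partial gradients are $\mathbf g_1,\dots,\mathbf g_p\in\mathcal A^d$, where $\mathcal A$ is a finite abelian group with at least two elements. The main node must output $\mathbf g=\sum_i\mathbf g_i$ exactly. At most $s$ of the $n$ workers are malicious. They may collude and have unlimited knowledge.

We assume $1\le u\le s$, since replication $2s+1$ needs no interaction, and we put $N=s+u$. An assignment is *regular* if each sample is stored by exactly $N$ workers. Under *fractional repetition*, the workers form $m$ groups of size $N$, and each group stores its own $P=p/m$ samples.

## III. Byzantine-Resilient Gradient Coding in Few Rounds

### A. How to Catch Many Liars at Once?

**Example 1.** Three players know four numbers, and at least one player is truthful. Players A, B and C report the sums $11$, $12$ and $10$. Asked for $g_1+g_2$, they answer $4$, $3$ and $3$. So A contradicts the others on the first half, and B contradicts C on the second half.

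In a second round, the referee asks everyone for $g_1$ and $g_3$. Suppose that the lists implied by all the answers are
$$(2,2,3,4),\qquad(1,2,3,6),\qquad(1,2,3,4).$$
Looking up $g_1$ and $g_4$ leaves one credible player. Both disputes were settled in the time of one search.

The price is that everyone answers in every dispute, which costs about $s^2$ symbols per round when $u=1$. Our main construction keeps the speed and avoids this price.

### B. The Framework

We work in the framework of [3].

**Definition 1 ($s$-BGC scheme).** Each worker first sends an *initial response* in $\mathcal A^d$, given by a linear gradient code. Under fractional repetition, this is the sum of its partial gradients. In each subsequent round, the main node chooses for every worker a function of that worker's gradients, with a prescribed output length, and receives the responses. It may then compute partial gradients locally. Its choices are deterministic functions of what it has seen, and its output must be correct whenever at most $s$ workers are malicious.

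Our lower bounds hold even if the local computations between two rounds are chosen one after another. Our fractional repetition schemes use at most one batch per round, exactly as in [3]. Only Theorem 4(b) uses several batches, all after its last round.

**Definition 2 (Sum-and-vote scheme).** A scheme is *sum-and-vote* if each symbol requested during the rounds is either a linear form in the entries of the worker's gradients, or a *vote* stating whether these entries satisfy a given system of affine equations.

The schemes of [3]–[5] and [7] are sum-and-vote, and so are ours.

### C. Figures of Merit

We measure the replication $\rho$ and the worst-case numbers of rounds $r$, local computations $c$, and symbols $\kappa$ sent by the workers during the rounds. As in [3], the overhead $\kappa$ excludes the initial responses and the downlink. A vote counts as one symbol.

## IV. Bounds and Code Constructions

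We first bound the overhead from below in terms of the number of rounds. We then give one construction with small overhead and one that meets any prescribed number of rounds.

### A. Indistinguishability for Bounds

Both converses use the observation behind the symmetrization attack of [3].

**Lemma 1.** Fix a set of $N$ workers and an execution in which all other workers are honest. Let a second list of partial gradients differ from the true one only on samples that are stored exclusively within this set and were not computed locally. If $u$ workers of the set responded as honest workers would for the second list, then the two lists have the same sum.

*Proof.* The main node has the same view when the second list is true and the other $s$ workers of the set are malicious. ∎

### B. Fundamental Limits

A *block* is a set of samples that are stored by exactly the same $N$ workers and that enter the initial responses only through the sum of their gradients. Fractional repetition has blocks of size $P=p/m$. Over a field, every regular assignment has a block of size $P\ge p/\big(\binom nN|\mathcal A|^N\big)$, by the pigeonhole principle.

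**Theorem 1 (Lower bound for arbitrary encoders).** Let $q$ be the least prime factor of $|\mathcal A|$. There is an absolute constant $\gamma>0$ such that every $s$-BGC scheme with a block of size $P$, $c\ge1$ and $1\le r\le\log(P/c)$ satisfies
$$\kappa\log|\mathcal A|\ \ge\ \gamma\, r\left(\frac{P}{qc}\right)^{1/r}.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Lower bound for sum-and-vote schemes).** Let $\mathcal A$ be a field. Every sum-and-vote $s$-BGC scheme with fractional repetition and $r,c\ge1$ satisfies
$$\kappa\ \ge\ k\,r\left((P/c)^{1/(4r)}-1\right)\ \ge\ \frac k4\ln\frac Pc .$$

*Proof.* See Appendix B. ∎

### C. Construction of $s$-BGC Schemes

**Theorem 3 (Main scheme).** For every integer $b\ge2$, there is a sum-and-vote $s$-BGC scheme with fractional repetition, $\rho=s+u$, $c\le\lfloor s/u\rfloor$ and
$$r=O(\lceil\log_bP\rceil),\qquad \kappa=O\big(bk\lceil\log_bP\rceil+(bk+s)t\big).$$
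The constants are absolute. In particular, $b=2$ gives $r=O(\log P)$ and $\kappa=O(k\log P+st)$.

**Theorem 4 (Prescribed number of rounds).** Let $r\ge1$, $c\ge k$ and $\ell=\lfloor c/k\rfloor$. There are $s$-BGC schemes with $\rho=s+u$, at most $r$ rounds, at most $c$ local computations and the following overhead.

(a) For fractional repetition, $\kappa\le rNk\big(\lceil(P/\ell)^{1/r}\rceil-1\big)$.

(b) For any regular assignment over a field with at least $n$ elements, $\kappa\le rns\big(\lceil(p/\ell)^{1/r}\rceil-1\big)$.

We describe the tournament for fractional repetition here. Appendices C and D complete the proofs.

*Reduction to one group.* In each group $a$, choose a most frequent initial response, and let $\delta_a$ be the number of workers who deviate from it. Group $a$ contains at least $\delta_a$ malicious workers. Let $a^*$ maximize $\delta_a$. If the chosen response of a group $a\ne a^*$ were wrong, there would be at least $N-\delta_a+\delta_{a^*}\ge N>s$ malicious workers. Hence only group $a^*$ is in doubt. We label its samples by $[P]$.

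*Teams and polls.* A *cell* consists of a coordinate $\zeta\in[d]$ and an interval $I$ of samples. Its length is $|I|$, and its value is $\sum_{i\in I}[\mathbf g_i]_\zeta$.

The main node maintains disjoint *teams* of at least $u$ workers each. Every team has *claims* about the values of some cells. The first teams are the classes of equal initial responses that have at least $u$ members. They have claims on the $d$ cells of length $P$.

A *poll* gives each team a list of cells. Every member is either discarded or assigned a vector of answers, and every honest member must be assigned the true vector. The team is replaced by those classes of equal vectors that have at least $u$ members. Each class inherits its parent's claims and adds its own answers. In a *direct poll*, every member simply sends its vector.

A team is discarded if it claims two values for one cell, if its claims on the parts of a cell do not add up to its claim on the cell, or if local computations refute a claim. The honest workers therefore always lie in a single team, whose claims are true. When one team remains, its initial response is correct.

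The *weight* of a team $C$ is $\lfloor|C|/u\rfloor$. The total weight starts at most $k+1$, never increases, and stays at least $1$.

*A phase.* Suppose that the total weight is at most $xR$, for positive integers $x$ and $R$. Take seats $0,\dots,xR-1$ and arrange them at $R$ *tables*, according to their residue modulo $R$. Give the teams disjoint intervals of seats, each as long as the team's weight. When a team is divided, its children receive disjoint subintervals, again according to weight. A table thus hosts at most $x$ teams, and a heavy team sits at many tables.

Fix an integer $B\ge2$ and put $P_j=\lceil P/B^j\rceil$. After $j$ polls, we maintain the following invariant.

> $(\mathrm I_j)$ For every set of at least two teams at a common table, there is a cell of length at most $P_j$ on which all of them have claims, and these claims are not all equal.

To see $(\mathrm I_0)$, consider the first moment at which the ancestors of these teams were not a single team. At that moment they received claims on a common list of cells, and the claims were not all equal.

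Under $(\mathrm I_j)$, a table with $\nu\ge1$ teams has at most $\nu-1$ *separating cells* of length at most $P_j$, such that any two of its teams have different claims on one of them. To find them, split the teams by their claims on one cell and recurse, as in Bondy's theorem [17].

For the next poll, cut each separating cell into at most $B$ parts of length at most $P_{j+1}$. Ask every team at the table for all these parts. The lists have total length at most $x^2RB$.

To verify $(\mathrm I_{j+1})$, take a set of at least two new teams at one table. Their parents also sat at this table. If two parents are distinct, they differed on a separating cell. Their children then differ on one of its parts, and every team in the set has a claim on that part. If all parents coincide, the teams gave different answers to the same list.

The same case distinction shows that an extra poll on cells of length at most $P_j$ preserves $(\mathrm I_j)$.

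The phase ends when $P_j\le\ell$, for a given $\ell\ge1$. The main node then computes, in one batch, all samples in the separating cells of all tables.

**Lemma 2.** This batch contains at most $\ell$ samples per unit of weight that it discards. Afterwards, either one team remains or the total weight is at most $R$.

*Proof.* At most one team per table survives. A table with $\nu$ teams contributes at most $\nu-1$ cells and loses at least $\nu-1$ teams. Each team sits at no more tables than its weight, which proves the first statement.

A survivor of weight at least $R$ sits at every table, so it is the only survivor. Otherwise, every survivor sits at exactly as many tables as its weight, and the weights add up to at most $R$. ∎

Any sequence of phases therefore uses at most $k\ell$ local computations. As the weight shrinks, later phases can afford larger $x$ and $B$. Appendix C chooses them so that the phase lengths decrease geometrically. It also shows how a team can answer at about the cost of one worker, without letting dishonest members stall the protocol.

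### D. Discussion

**Corollary 1 (The tradeoff for a fixed system).** Fix $n,s,u$ and $\mathcal A$, in either setting of Theorem 4, and let $P=\Theta(p)$ be the block size from Section IV-B. For $c\ge k$ and $1\le r\le\log(P/c)$, the least overhead of an $s$-BGC scheme is
$$\Theta\big(r\,(p/c)^{1/r}\big).$$

*Proof.* Combine Theorems 1 and 4, using $\ell\ge c/(2k)$. ∎

For $c=k$, overhead $O(\log p)$ therefore requires $\Omega(\log p)$ rounds, whatever the encoders. For sum-and-vote schemes, the constants do not even depend on the system.

**Corollary 2 (Optimality for all $s$ and $u$).** Consider fractional repetition over a field, with $c=k$ and $\log P\ge st/k$. There is an absolute constant $b_0$ such that, for $b_0\le b\le P$, the least number of rounds of a sum-and-vote scheme with $\kappa\le bk\log P$ is
$$\Theta(\log P/\log b).$$
Moreover, every such scheme has $\kappa=\Omega(k\log P)$. All constants are absolute.

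*Proof.* The hypothesis gives $t\le\log P$ and $st\le k\log P$. Theorem 3 with parameter $b'$ thus has overhead $O(b'k\log P)$. Taking $b'$ to be a small constant multiple of $b$ proves the upper bound.

We also have $k\le\log P\le P^{2/3}$, so $P/c\ge P^{1/3}$. Theorem 2 gives $\kappa=\Omega(k\log P)$. With $y=\log P/(12r)$, it also gives $(2^y-1)/y\le12b$, and hence $y=O(\log b)$. ∎

The constants in Theorem 3 are large, so Theorem 4 is preferable for small systems. For the example in [3], with $s=10$, $u=1$, $P=10^4$ and $d=10^6$, the earlier bound is $140$ rounds. Theorem 4(a) gives $4$ rounds and at most $3960$ symbols, against $1.1\cdot10^7$ symbols in the initial responses.

Theorem 1 lacks the factor $k$ of Theorem 2. For growing $s$, we have therefore proved optimality only among sum-and-vote schemes. Our votes also require the main node to forward answers, and this downlink traffic is not part of $\kappa$.

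## V. Conclusion

The number of rounds in Byzantine-resilient gradient coding need not grow with the number of malicious workers. Logarithmically many rounds suffice at the optimal number of local computations. For a fixed system, the tradeoff between rounds, communication and computation is now known up to constant factors. It remains open whether the factor $k$ in Theorem 2 is necessary for arbitrary encoders, and whether the term $st$ in Theorem 3 can be reduced while keeping $O(\log P)$ rounds.

## Appendix

### A. Proof of Theorem 1

We use two published results. A $\theta$-random restriction $\pi$ leaves each variable free with probability $\theta$ and otherwise fixes it to a uniform bit, independently. Let $D(F)$ denote decision-tree depth. The average sensitivity $\operatorname{as}(\Phi)$ is the expected number of single-bit flips that change $\Phi$ at a uniform input.

* **Switching lemma** ([15]; [16, Lemma 6]). If $F$ is a CNF of width at most $c$ and $\theta\le1/2$, then $\Pr[D(F|_\pi)\ge i]\le(5\theta c)^i$.
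* **Rossman's bound** ([16, Theorem 4]). An unbounded fan-in AND/OR formula $\Phi$ over literals, with depth at most $r+1$ and at most $S\ge1$ gates, satisfies $\operatorname{as}(\Phi)\le\big(C_0(1+\frac{\ln S}{r})\big)^r$ for an absolute constant $C_0$.

Put $K=\kappa\log|\mathcal A|$. We may assume that exactly $r$ rounds take place and that no sample is computed twice.

Fix $\mathbf a\in\mathcal A^d$ of order $q$. A string $z\in\{0,1\}^P$ stands for the gradients $z_i\mathbf a$ on the block and zero elsewhere. A local computation in the block reads one bit of the true string. Other local computations, and the messages of workers who do not store the block, carry no information and are ignored. Divide the $N$ workers of the block into two coalitions, of sizes $u$ and $s$.

*Step 1: $K\ge r$.* Let the true string be zero, and let the first coalition imitate the $i$-th unit vector. The initial responses do not depend on $i$, and there are at most $2^K$ transcripts. By Lemma 1, sample $i$ is among the at most $c$ samples computed. Hence $P\le c2^K$, and $K\ge\log(P/c)\ge r$.

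*Step 2: Histories.* Choose a residue $\alpha$ such that $P-1$ uniform bits have Hamming weight $\alpha$ modulo $q$ with probability at least $1/q$. Let $X$ and $Y$ be the sets of strings of Hamming weight $\alpha$ and $\alpha+1$ modulo $q$.

Consider the executions in which the first coalition responds according to some $x\in X$, the second responds according to some $y\in Y$, and the true string is $x$ or $y$. They all have the same initial responses. By Lemma 1, each of them computes a sample with $x_i\ne y_i$.

The *leader* of a round is the first coalition in odd rounds and the second in even rounds. The other coalition is the *follower*. A *$j$-history* $v$ records all messages and computed bits before round $j$ in one of these executions, together with the leader's messages in round $j$. Let $I(v)$ be the set of samples computed in $v$. A coalition's string is *consistent* with $v$ if it yields that coalition's recorded messages and agrees with the computed bits.

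If all transmitted symbols and computed bits are drawn uniformly at random, then $v$ occurs with probability at least $2^{-K-|I(v)|}$. Thus, for each $j$,
$$\sum_{j\text{-histories }v}2^{-|I(v)|}\le2^K. \tag{1}$$

Fix an $r$-history $v$ and a consistent string $w$ of the follower. Complete the execution with $w$ as the true string, and let $J(w)$ be the set of samples computed after round $r$. Define
$$F_v(z)=\bigwedge_{w}\ \bigvee_{i\in J(w)}[z_i\ne w_i],$$
where $w$ ranges over all consistent strings of the follower. This is a CNF of width at most $c$, in variables outside $I(v)$.

Clearly $F_v(w)=0$ for each such $w$. A consistent string $z$ of the leader agrees with $w$ on $I(v)$, so by Lemma 1 it differs from $w$ on $J(w)$. Hence $F_v(z)=1$.

*Step 3: A shallow formula.* Let $\pi$ be a $\theta$-random restriction with $\theta=1/(40c)$. Two players hold $x\in X$ and $y\in Y$, both extending $\pi$. They find a differing coordinate with at most $r+1$ alternating messages, as follows.

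For $j\le r$, the leader of round $j$ sends message $j$. If its string disagrees with a computed bit recorded so far, it names that coordinate, and the protocol ends. Otherwise it extends the record to a $j$-history by appending:

1. its responses in round $j-1$, if $j>1$;
2. the bits computed next, read from its own string;
3. its responses in round $j$.

Its string is consistent with the resulting history $v$. In message $r$, it also names the leaf that its string reaches in a fixed optimal decision tree for $F_v|_\pi$.

The follower of round $r$ sends the last message. If its string disagrees with a computed bit, it names that coordinate. Otherwise $F_v$ takes different values on the two strings, so they differ on the path to the announced leaf. It names such a coordinate.

Following [14], label each node of the protocol tree OR if the holder of $x$ speaks and AND otherwise. Label each leaf with the literal of the named coordinate that is true for $x$. By induction from the leaves, this gives a formula $\Phi_\pi$ of depth at most $r+1$ that is $1$ on $X|_\pi$ and $0$ on $Y|_\pi$. If one of these sets is empty, let $\Phi_\pi$ be constant.

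The number of gates is at most
$$S_\pi=1+\sum_{j<r}\ \sum_{j\text{-histories }v}1+\sum_{r\text{-histories }v}2^{D(F_v|_\pi)},$$
where the sums include only histories whose computed bits are compatible with $\pi$.

A history $v$ is compatible with probability $\big(\frac{1+\theta}{2}\big)^{|I(v)|}\le2\cdot2^{-|I(v)|}$. This event is independent of $F_v|_\pi$, because $F_v$ avoids $I(v)$. The switching lemma gives $\mathbb E\,2^{D(F_v|_\pi)}\le\sum_{i\ge0}4^{-i}<2$. By (1),
$$\mathbb E\,S_\pi\le1+4r2^K\le5r2^K .$$

*Step 4: Sensitivity.* Flipping a free bit changes $\Phi_\pi$ whenever the other $P-1$ bits have Hamming weight $\alpha$ modulo $q$. Hence $\mathbb E\operatorname{as}(\Phi_\pi)\ge\theta P/q$.

The function $S\mapsto(1+\frac{\ln S}{r})^r$ is increasing and concave for $S\ge1$. Rossman's bound, Jensen's inequality and $K\ge r$ give
$$\frac{P}{40qc}\le\left(C_0\Big(1+\frac{\ln(5r2^K)}{r}\Big)\right)^r\le\left(\frac{4C_0K}{r}\right)^r .$$
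The theorem follows with $\gamma=1/(160C_0)$. ∎

### B. Proof of Theorem 2

In this proof, weight and distance are those of the Hamming metric. Let $V\subseteq\mathcal A^P$ be a subspace and $f:V\to\mathcal A$ a linear map. A vector $y$ *realizes* $f$ if $\langle v,y\rangle=f(v)$ for all $v\in V$. For a real $\Delta>0$, we call $f$ *$\Delta$-blind* if it vanishes on all $v\in V$ of weight less than $\Delta$.

**Lemma 3.** Let $f$ be $\Delta$-blind, and let $h\ge1$ linear forms or votes on $y$ be requested. Then $f$ has a $\Delta/(h+1)^4$-blind extension whose realizations all give the same $h$ responses.

*Proof.* We use three ways to extend a $\Delta$-blind map $f$.

(a) *If $\dim\Lambda\le e$, there is a $\Delta/(e+1)$-blind extension to $V+\Lambda$.* Among the vectors of $V+\Lambda$ of weight less than $\Delta/(e+1)$, choose a maximal family that is linearly independent modulo $V$. It has at most $e$ members. Set $f=0$ on them and extend arbitrarily. Any vector of weight less than $\Delta/(e+1)$ is a combination of these members plus a vector of $V$ of weight less than $\Delta$, so $f$ vanishes on it.

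(b) *If every vector of a subspace $U\supseteq V$ has distance less than $\delta$ from $V$, and $3\delta\le\Delta$, there is a $\delta$-blind extension to $U$.* Put $f(v+v')=f(v)$ for $v\in V$ and $v'\in U$ of weight less than $\delta$. A signed sum of at most three such $v'$ has weight less than $\Delta$, so $f$ vanishes on it if it lies in $V$. The extension is therefore well defined and additive. It is homogeneous and $\delta$-blind by definition.

(c) *If $w$ has distance at least $\Delta$ from $V$, every extension to $V+\langle w\rangle$ is $\Delta$-blind.* Indeed, all new vectors have weight at least $\Delta$.

Now put $\varepsilon=\Delta/(h+1)^4$. For each vote, let $E$ be the span of the left-hand sides of its equations. Initially, let $\Lambda$ be the span of the requested linear forms, and call every vote *open*. Throughout, let $U$ be the sum of $V$, $\Lambda$ and the spaces $E$ of the closed votes.

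Pass through the open votes. For each one, choose $w_E\in E$ at distance at least $\varepsilon$ from the span of $U$ and the vectors chosen earlier in this pass. If no such vector exists, close this vote, add the vectors chosen in this pass to $\Lambda$, and start a new pass. Stop when a pass is completed.

Each vote is closed at most once, and each closing adds at most $h-1$ vectors. Hence $\dim\Lambda\le h^2$. Each closing increases the largest distance from $U$ to $V+\Lambda$ by less than $\varepsilon$, so this distance stays below $h\varepsilon$.

Extend $f$ to $V+\Lambda$ by (a). Then extend it to $U$ by (b) with $\delta=h\varepsilon$, which is allowed because $3h(h^2+1)\le(h+1)^4$. The result is $\varepsilon$-blind. Finally, apply (c) to the vectors $w_E$ of the last pass, in order. Give each one a value that violates an equation implied by its vote.

The extended map determines the linear responses and the closed votes, and it forces every open vote to be negative. ∎

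Let all true gradients be zero. Choose $k$ disjoint sets of $u$ malicious workers in the first group. Each set maintains its own pair $(V,f)$. It responds as if the first coordinates of the group's gradients realized $f$ and all other coordinates were zero.

Initially, $V$ is spanned by the all-one vector and $f(\mathbf 1)=1$. This map is $P$-blind and determines the initial response. If $h_j\ge1$ symbols are requested from the set in round $j$, it applies Lemma 3. At the end, $f$ is $\Delta$-blind for
$$\Delta=P\Big/\prod_{j=1}^r(h_j+1)^4 .$$

Suppose that $\Delta>c$. Then $f$ vanishes on every vector of $V$ supported on the locally computed samples. Some realization $y$ of $f$ therefore vanishes on these samples. Its sum is $1$, which contradicts Lemma 1.

Hence $\prod_j(h_j+1)\ge(P/c)^{1/4}$. The inequality of arithmetic and geometric means gives $\sum_jh_j\ge r\big((P/c)^{1/(4r)}-1\big)$. Adding this over the $k$ sets proves the first inequality. The second follows from $e^x-1\ge x$. ∎

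### C. Proof of Theorem 3

If $P\le k$, the main node computes all samples of the group in doubt. So assume that $P\ge k+1$ and that there are at least two initial teams. We take $\ell=1$, so that $c\le k$ by Lemma 2.

*The schedule.* Let $W_0$ be the least power of two that is at least $k+1$. Then $W_0\le2k$ and $\log W_0\le\min\{k,\lceil\log P\rceil\}$. Put $\beta=\max\{1,\lfloor\frac12\log b\rfloor\}$ and
$$\sigma_0=0,\qquad e_i=\beta+\lfloor\sigma_i/2\rfloor,\qquad \sigma_{i+1}=\sigma_i+e_i,\qquad W_i=W_02^{-\sigma_i}.$$
While $W_i\ge2$, run phase $i$ with $B=2^{e_i}$, $x=\min\{W_i,B\}$ and $R=W_i/x$, stopping early if one team remains. By Lemma 2, the total weight before phase $i$ is at most $W_i$, and one team remains at the end.

The lists of each poll have total length at most
$$x^2RB\le W_02^{2e_i-\sigma_i}\le2k\cdot4^\beta\le4bk=:Q .$$

Since $\sigma_i\ge i\beta$, there are at most $\lceil(\log W_0)/\beta\rceil\le\min\{k,\lceil(\log P)/\beta\rceil\}$ phases. Also $e_i\ge\frac12(\sigma_i+2\beta-1)$, so $\sigma_i+2\beta-1$ grows by a factor of at least $3/2$ per phase. This gives $e_i\ge\frac\beta2(3/2)^i$ and $\sum_i1/e_i\le6/\beta$. The total number of polls is therefore at most
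$$\sum_i\left\lceil\frac{\log P}{e_i}\right\rceil\le7\left\lceil\frac{\log P}{\beta}\right\rceil=:T=O(\lceil\log_bP\rceil).$$

It remains to carry out these polls in $O(T)$ rounds with $O(QT+(Q+N)t)$ symbols. We distinguish two cases.

*Case 1: $T\le t$.* Put $h=\lceil t/T\rceil$. In a poll, each team $C$ starts with $U=C$ and repeats the following two-round iteration while $|U|\ge u$. The teams proceed in parallel.

1. Choose $\min\{h,|U|\}$ speakers from $U$. Each speaker sends its vector of answers.
2. Every other member of $U$ votes on each of these vectors.

Speakers are assigned their own vector, and voters are assigned the first vector they approve, if any. The workers assigned a vector form a *cohort* and leave $U$. A worker is discarded if its vector was already proposed in an earlier iteration for this team and poll. The workers left in $U$ at the end are discarded too.

While the honest workers are in $U$, we have $|U|\ge u$. They all leave, with the true vector, in the first iteration that proposes it. So this is a valid poll. Moreover, every new team lies within one cohort.

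To count iterations, put $\bar h=\max\{u,h\}$ and $\Psi=\sum_C(|C|-\bar h)^+$. Initially $\Psi\le N-2u<t$, and $\Psi$ never increases.

Suppose that team $C$ needs $j\ge2$ iterations. Its first $j-1$ cohorts have at least $h$ members each, and
$$|C|\ge(j-1)h+u\ge\bar h+(j-2)h .$$
The contribution of its children to $\Psi$ is at most
$$\sum_{\text{cohorts }H}(|H|-\bar h)^+\ \le\ |C|-\bar h-(j-2)h .$$
If no cohort is larger than $\bar h$, this holds because the left side is zero. Otherwise, write $(|H|-\bar h)^+=|H|-\min\{|H|,\bar h\}$. One cohort loses $\bar h$, and at least $j-2$ others lose at least $h$ each.

A poll with $j$ iterations thus lowers $\Psi$ by at least $(j-2)h$. All polls together need at most $2T+t/h\le3T$ iterations, each costing at most $h(Q+N)$ symbols. Since $hT\le2t$, we obtain
$$r\le6T,\qquad\kappa\le6t(Q+N).$$

*Case 2: $T>t$.* Put $L=\lceil T/t\rceil$, and cut each phase into as few segments of at most $L$ consecutive polls as possible. There are at most $T/L+k\le2t$ segments.

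In an *attempt* at a segment, one representative of each team answers for the whole team. All changes are tentative, and no local computation is made. The invariants do not depend on the answers being true, so each poll still has at most $Q$ cells. Afterwards, every other member of every team that entered the segment casts one vote on whether all answers of its representative were correct.

If nobody dissents, the changes become final. This is a valid outcome of the polls, because the honest workers have been assigned the true answers.

Otherwise the changes are undone. One dissenter sends its own answers to the cells put to its representative. If the answers coincide, the dissenter is malicious and is discarded. If they differ on some cell, the team is polled directly on that cell, with the dissenter and the representative held to the values they already gave. This extra poll preserves the invariant that held at the start of the segment. The segment is then attempted again.

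Each failed attempt replaces a team by zero or more disjoint proper subsets. This lowers
$$\Psi'=\sum_C\big(2(|C|-u)+1\big)$$
by at least one. Initially $\Psi'\le2N-2(2u-1)=2t$, and no final change increases $\Psi'$. So at most $2t$ attempts fail, and there are at most $4t$ attempts in all.

Each attempt takes at most $L+3$ rounds and $2QL+2N$ symbols. Since $tL\le2T$, we obtain
$$r\le20T,\qquad\kappa\le16QT+8Nt .$$

In both cases, workers send only values of cells and votes. Substituting $Q=4bk$ and $N\le2s$ proves the theorem. ∎

### D. Proof of Theorem 4

(a) If $P\le\ell$, compute all samples of the group in doubt. Otherwise run one phase with $R=1$, $x=k+1$ and $B=\lceil(P/\ell)^{1/r}\rceil$, using direct polls. After at most $r$ rounds, the cells have length at most $\ell$. By Lemma 2, one team remains after at most $k\ell\le c$ local computations.

With a single table, all teams answer the same list, and any two of them differ on it. The at most $k$ separating cells can thus be taken from the previous list, or from the initial cells in the first round. Every team has claims on these cells, so its claim on the last part of each cell can be inferred. Each worker sends at most $k(B-1)$ symbols per round.

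(b) We use a Reed–Solomon gradient code, as in [2], [5] and [7]. The scheme in [7] follows one nonzero syndrome at a time. We follow a basis of syndromes simultaneously.

Choose distinct $\alpha_1,\dots,\alpha_n\in\mathcal A$, and put
$$G_{ij}=\prod_{j'\text{ not storing }i}(\alpha_j-\alpha_{j'}).$$
Then $G_{ij}=0$ unless worker $j$ stores sample $i$. Row $i$ is the evaluation of a monic polynomial of degree $n-N$. It lies in the Reed–Solomon code of polynomials of degree at most $n-N$, whose minimum distance is $N$.

Worker $j$ answers a cell $(\zeta,I)$ with $\sum_{i\in I}G_{ij}[\mathbf g_i]_\zeta$. The initial responses are the answers for the $d$ cells $(\zeta,[p])$. The correct answers to a cell form a codeword, whose coefficient of degree $n-N$ is the value of the cell.

The received word differs from this codeword by an error supported on the set $M$ of malicious workers. Since $|M|<N$, the syndrome map is injective on vectors supported on $M$. Errors therefore satisfy exactly the same linear relations as their syndromes, and they span a space of dimension at most $s$.

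Start with at most $s$ initial cells whose syndromes span those of all $d$ initial cells. In each round, cut every current cell into at most $B=\lceil(p/\ell)^{1/r}\rceil$ nearly equal parts. Request all parts but one, and infer the last word by subtraction. Keep at most $s$ parts whose syndromes span those of all the parts. Each round costs at most $ns(B-1)$ symbols.

After $r$ rounds, the current cells have length at most $\ell$, and each initial error is a known linear combination of their errors. It remains to find these errors.

Process the cells one by one, maintaining a set $Z\subseteq M$ that is initially empty. Suppose that some codeword disagrees with the cell's word in fewer than $u$ positions outside $Z$. It then differs from the correct codeword in fewer than $s+u$ positions, so it is the correct codeword. If there is no such codeword, compute the samples of the cell locally. This reveals the error, whose support contains at least $u$ workers outside $Z$. Add them to $Z$.

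The second case occurs at most $k$ times, so at most $k\ell\le c$ samples are computed. The main node now knows all initial errors, removes them, and reads off $\mathbf g$. ∎
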